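# A hard edge beneath the pseudogap: condensation of the susceptibility at marginal minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian at a marginal minimum of a mean-field landscape has a spectral density that vanishes continuously at zero. This suggests that its lowest eigenvalue is of order $N^{-2/3}$ and that its linear susceptibility is a deterministic integral over the density. We prove that both expectations fail in two families of isotropic landscapes, whenever the complexity has a negative slope at the marginal stability. The lowest eigenvalues are of order $1/N$ and follow a universal Wishart hard-edge law. They carry a finite, random part of the susceptibility, whose mean is minus that slope. For annealed averages over minima, we prove this in the spherical spin glasses and in sums of squared mixed random functions with more functions than variables. For spherical spin glasses whose interactions all have order at least three, we also prove it for a uniformly chosen minimum of a single sample.

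## I. Introduction

The minima of a rugged landscape can be sorted by their stiffness. Those at the limit of stability, the marginal minima, are where relaxation in mean-field glasses is observed to end [2]. Kent-Dobias has given a general way to count them [1]. One fixes the smallest eigenvalue of the Hessian to zero and lowers the trace until the bulk of the spectrum reaches the origin, producing a *pseudogap*. That work contrasts such minima with the TAP states of the Sherrington–Kirkpatrick model, where an isolated soft mode sits below a gapped bulk [3, 4].

A vanishing smallest eigenvalue is a statement about $N=\infty$. At finite $N$ each minimum has an invertible Hessian $A$, and its response to an infinitesimal field is $A^{-1}$. What is this response at a typical marginal minimum? The limiting density $\rho$ has a square-root edge, so $\chi_0=\int\lambda^{-1}d\rho$ is finite, and this is the susceptibility usually assigned to marginal minima (see, e.g., [5]). Eigenvalues at the natural scale $N^{-2/3}$ of such an edge would not change it.

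Earlier rigorous work concerns mostly the number of stationary points. Its mean is known in the spherical spin glasses [6], and the mean number of minima is tied to the law of the extreme GOE eigenvalue [6, 7]. Second moments have been controlled in pure models [8] and, at exponential order and fixed radial derivative, in mixed ones [9]. The closest work on the softest modes is by Yamada and Vilenkin [11]. Applying the Coulomb gas method of [10] to Gaussian fields on Euclidean space, they argued that about $N^{1/4}$ eigenvalues pile up near zero at a minimum and that the lowest is of order $1/N$. Their argument is heuristic and annealed, and it does not determine the limit law. Theorems on hard-edge universality such as [12] treat densities that diverge at the wall, whereas here the limiting density vanishes there.

Here we find the limit law and prove it. It depends on one number $c$, minus the slope of the complexity with respect to the stability at the marginal point. When $c>0$, the eigenvalues of order $1/N$ are distributed like those of an $n\times(n+3)$ real Wishart matrix. They add a random term of mean $c$ to the susceptibility. The mechanism resembles Bose–Einstein condensation: a sum rule fixes the mean susceptibility, the bulk can supply only $\chi_0$, and the lowest modes absorb the remainder. Pseudogapped minima therefore also have individual soft modes of macroscopic importance. In the pure $p$-spin model with $p\ge3$, these raise the mean susceptibility by the factor $2(p-1)/p$.

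Section II proves the result for a class of invariant random matrices. Section III applies it to annealed averages in a Gaussian and a non-Gaussian landscape from [1]. Section IV passes to a single sample of a spherical spin glass without linear or quadratic terms, and Section V discusses what is left open. Three technical steps are in the appendices.

## II. Conditioning on stability

### A. The general statement

Let $X$ be a random real symmetric $n\times n$ matrix. Let $\omega$ be an independent Gaussian with mean $m_n\to m$ and variance $v_n/n$, where $v_n\to v>0$. Set $A=X+\omega I$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and susceptibility $\chi=\frac1n\operatorname{Tr}A^{-1}$. The Kac–Rice formula leads to the average

$$\langle\phi\rangle=\frac{\mathbb E[\phi\,\det A\,\mathbf 1_{A>0}]}{\mathbb E[\det A\,\mathbf 1_{A>0}]}.\tag{1}$$

Throughout, $C$ denotes constants independent of $n$. We make three assumptions.

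* **(A1)** $X$ has a density $e^{-nU(X)/2}$. The function $U$ is smooth and invariant under orthogonal conjugation, and its Hessian in the Frobenius metric has norm at most a constant $\Lambda$.
* **(A2)** There are a number $\omega_{\rm m}$ and a compactly supported probability measure $\rho$ on $[0,\infty)$ with the following properties. For Lipschitz $\phi$ and $\epsilon>0$, the probability that $|\frac1n\operatorname{Tr}\phi(X+\omega_{\rm m}I)-\int\phi\,d\rho|>\epsilon$ decays faster than every exponential in $n$. The smallest eigenvalue of $X+\omega_{\rm m}I$ tends to zero in probability. Finally, $\mathbb P(\|X\|>y)\le e^{-ny/C}$ for $y\ge C$.
* **(A3)** $\chi_0=\int\lambda^{-1}d\rho<\infty$ and $\int\lambda^{-2}d\rho=\infty$.

The last assumption holds for a square-root pseudogap. For $\omega\ge\omega_{\rm m}$ define

$$\Omega(\omega)=\int\log(\lambda+\omega-\omega_{\rm m})\,d\rho(\lambda),\qquad \Sigma(\omega)=\Omega(\omega)-\frac{(\omega-m)^2}{2v}.$$

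In the applications, $\Sigma$ is the annealed complexity at stability $\omega$, up to a constant. Its slope at the marginal point defines

$$c=-\Sigma'(\omega_{\rm m})=\frac{\omega_{\rm m}-m}{v}-\chi_0.\tag{2}$$

If $c<0$, the maximum of $\Sigma$ lies above $\omega_{\rm m}$ and the bulk is gapped. We study $c>0$. The next lemma, proved in Appendix A, says that (1) then describes marginal minima.

**Lemma 1.** *Assume (A2), (A3) and $c>0$. The denominator of (1) is $e^{n\Sigma(\omega_{\rm m})+o(n)}$. Under (1), $\omega\to\omega_{\rm m}$ in mean square, the spectral measure of $A$ tends to $\rho$ in probability, and $\langle\|A\|^2\mathbf 1_{\|A\|>C_1}\rangle\to0$ for some constant $C_1>|\omega_{\rm m}|$.*

Let $W_n=\Xi\Xi^T$, where $\Xi$ is an $n\times(n+3)$ matrix of independent standard normals. The lowest eigenvalues of $nW_n$ converge jointly in law to a sequence $0<\ell_1<\ell_2<\cdots$, the hard-edge process [13].

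**Theorem 1.** *Assume (A1)–(A3) and $c>0$. Under (1), as $n\to\infty$:*

*(a) Jointly in law, $n\lambda_i\to\ell_i/2c$ for every $i$, and*

$$\chi\to\chi_0+2c\sum_{i\ge1}\ell_i^{-1}.$$

*(b) $\langle\chi\rangle\to\chi_0+c$, which is also the mean of the limit in (a).*

*(c) For fixed $k$, the upper left $k\times k$ block of $A^{-1}$ converges in law to $\chi_0I+2c\,W_k^{-1}$.*

*(d) For $y>0$, with $I_1$ the modified Bessel function,*

$$\langle\mathbf 1_{n\lambda_1>y}\rangle\to e^{-cy}\,\frac{I_1(\sqrt{8cy})}{\sqrt{2cy}}.$$

In particular, the response in one fixed direction tends to $\chi_0+2c/W_1$, where $W_1$ is chi-squared with four degrees of freedom. Part (d) gives $\mathbb P(\ell_1<y)\sim y^2/24$ at small $y$, so the limit of $\chi$ has infinite variance.

The rest of this section proves the theorem. We show that a Laplace transform of $A^{-1}$ obeys a closed differential equation, and that the Wishart matrix supplies its only admissible solution.

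### B. Simple example: Wishart matrices

The matrix $A_W=W_n/2c$ has density proportional to $\det A\,e^{-c\operatorname{Tr}A}\mathbf 1_{A>0}$. We check that it satisfies (a)–(d) with $\chi_0=0$. We use three classical facts [14]:

* An $n\times n$ Wishart matrix with $d$ degrees of freedom has mean inverse $I/(d-n-1)$.
* The $k\times k$ block of $W_n^{-1}$ has the law of $W_k^{-1}$.
* $\det W_k$ is a product of independent chi-squared variables with $4,\dots,k+3$ degrees of freedom.

The second fact is (c). Interlacing with a principal submatrix of size $n-j$ gives

$$\mathbb E\sum_{i>j}\frac1{n\lambda_i(W_n)}\le\frac1{j+2}.$$

Hence $\frac1n\operatorname{Tr}W_n^{-1}\to\sum_i\ell_i^{-1}$ jointly with the eigenvalues, which is (a). By rotation invariance, $W_1^{-1}$ then has the law of $\sum_i\xi_i^2/\ell_i$ with independent standard normal $\xi_i$. Thus $\mathbb E\sum_i\ell_i^{-1}=\frac12$, which gives (b). Finally, shifting the matrix by $tI$ in its density, as in [15], yields

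$$\mathbb P(\lambda_1(W_n)>t)=e^{-nt/2}\,\mathbb E\det(I+tW_n^{-1})=e^{-nt/2}\sum_k\binom nk\frac{t^k}{(k+1)!}.$$

Setting $t=2cy/n$ gives (d).

### C. Ward identities

Under (1), the variables $\omega$ and $0<\lambda_1<\dots<\lambda_n$ have density proportional to

$$\exp\Big[-\frac{n(\omega-m_n)^2}{2v_n}-\frac n2U(\lambda_1-\omega,\dots,\lambda_n-\omega)\Big]\prod_i\lambda_i\prod_{i<j}(\lambda_j-\lambda_i).$$

Write $U_i$ for the $i$th partial derivative of $U$ at this argument, and set $\theta_n=(\omega-m_n)/v_n$. By Lemma 1, $\theta_n\to\chi_0+c$ in mean square. Exchanging two arguments of $U$ exchanges the corresponding components of its gradient, which is $\Lambda$-Lipschitz. Therefore

$$|U_i-U_j|\le\Lambda|\lambda_i-\lambda_j|.\tag{3}$$

The logarithmic derivative of the density in $\omega$ is $nB$, where $B=\frac12\sum_iU_i-\theta_n$. Integration by parts in $\omega$ gives

$$\langle\phi B\rangle=0\quad\text{for bounded }\phi(\lambda),\qquad n\langle B^2\rangle=-\langle\partial_\omega B\rangle\le\frac{n\Lambda}2+\frac1{v_n}.\tag{4}$$

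Together with (3) and Lemma 1, this shows that $\max_i|U_i|$ is bounded in mean square.

The density vanishes on the boundary of its domain, so we may also integrate by parts in the eigenvalues. For a function $\varphi$, with $\varphi_i=\varphi(\lambda_i)$,

$$\Big\langle\sum_i\varphi_i\frac{\partial\phi}{\partial\lambda_i}+\phi\Big[\sum_i\varphi_i'+\sum_{i<j}\frac{\varphi_i-\varphi_j}{\lambda_i-\lambda_j}+\sum_i\frac{\varphi_i}{\lambda_i}-\frac n2\sum_iU_i\varphi_i\Big]\Big\rangle=0.\tag{5}$$

We use (5) three times.

**The sum rule.** With $\varphi=\phi=1$, equations (4) and (5) give the exact identity

$$\langle\chi\rangle=\langle\theta_n\rangle.\tag{6}$$

Hence $\langle\chi\rangle\to\chi_0+c$.

**The force at the edge.** For $t>0$ set

$$G(t)=\frac1n\sum_i\frac1{\lambda_i+t},\qquad Q(t)=\frac1n\sum_i\frac{U_i-U_1}{\lambda_i+t}.$$

For fixed $t$, $G(t)$ tends in probability to $g(t)=\int(\lambda+t)^{-1}d\rho$. By (3),

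$$|Q(t)|\le\Lambda,\qquad|Q(t)-Q(t')|\le\Lambda(t'-t)\,G(t')\quad\text{for }t<t'.\tag{7}$$

**Lemma 2.** *In probability, $U_1\to-2\chi_0$, and $Q(s/n)\to\chi_0^2$ for each $s>0$.*

*Proof.* Fix $t>0$ and let $R=G(t)^2+U_1G(t)+Q(t)$. Take $\varphi=1/(\lambda+t)$ and $\phi=\tanh R$ in (5). The square bracket equals

$$-\frac{n^2}2R-\frac12\sum_i\varphi_i^2+\sum_i\frac{\varphi_i}{\lambda_i}.$$

The last two terms are bounded by $n/t^2$ and $n\chi/t$. Since $R=G^2+\frac1n\sum_iU_i\varphi_i$, assumption (A1) gives $|\sum_i\varphi_i\,\partial R/\partial\lambda_i|\le C_t(1+\max_i|U_i|)$. Using (6), we obtain $\langle R\tanh R\rangle=O(1/n)$. So $R\to0$ in probability.

Subtract this relation at $t$ and at $2t$, and use (7). Up to an error that vanishes in probability,

$$|U_1+g(t)+g(2t)|\le\frac{\Lambda\chi_0\,t}{g(t)-g(2t)}.$$

By (A3), the right side tends to zero and $g(t)\to\chi_0$ as $t\to0$. Thus $U_1\to-2\chi_0$. Now $R\to0$ gives $Q(t)\to2\chi_0g(t)-g(t)^2$. Comparing $Q(s/n)$ with $Q(t)$ by (7) and letting $t\to0$ finishes the proof. ∎

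**The scale $1/n$.** For $\mathbf s=(s_1,\dots,s_k)$ with nonnegative entries, define

$$D(s)=\det\Big(I+\frac snA^{-1}\Big)^{-1/2},\qquad D_{\mathbf s}=\prod_{j=1}^kD(s_j),\qquad L_n(\mathbf s)=\langle D_{\mathbf s}\rangle.$$

Let $\zeta$ be an $n\times k$ matrix of independent centered normals of variance $1/n$. Then $L_n(\mathbf s)$ is the Laplace transform of $\frac12\zeta^TA^{-1}\zeta$, evaluated at any symmetric matrix with eigenvalues $\mathbf s$. By (6) these random matrices are tight. Along a subsequence, $L_n$ therefore converges for every $k$ to a Laplace transform $L$, and all derivatives converge on $(0,\infty)^k$.

Write $G_j=G(s_j/n)$ and $\dot G_j=dG_j/ds_j$. With $\partial_j=\partial/\partial s_j$,

$$\partial_jD_{\mathbf s}=-\tfrac12G_jD_{\mathbf s},\qquad\partial_j^2D_{\mathbf s}=\big(\tfrac14G_j^2-\tfrac12\dot G_j\big)D_{\mathbf s},\qquad D(s_j)\le e^{-s_jG_j/2}.\tag{8}$$

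The last bound is $\log(1+x)\ge x/(1+x)$. For any fixed $t>0$ we have $G_j\ge G(t)$ at large $n$. Hence

$$\tilde L(\mathbf s)=e^{\chi_0\sum_js_j/2}L(\mathbf s)$$

takes values in $[0,1]$.

For distinct positive $s_j$, take $\phi=D_{\mathbf s}$ and $\varphi=\lambda/(\lambda+s_1/n)$ in (5), and divide by $n$. The first term becomes $D_{\mathbf s}$ times

$$-\frac{s_1}2\dot G_1-\sum_{j\ne1}\frac{s_j}2\,\frac{G_1-G_j}{s_1-s_j}.$$

The four terms in the square bracket become, in order,

$$-s_1\dot G_1,\qquad\frac{s_1}2(G_1^2+\dot G_1),\qquad G_1,\qquad-\frac12\sum_iU_i+\frac{s_1}2\big[U_1G_1+Q(s_1/n)\big].$$

By (4) we may replace $\frac12\sum_iU_i$ by $\theta_n$. By (8), $G_1D_{\mathbf s}$ is bounded. The mean-square bounds and Lemma 2 then let us replace $\theta_n$, $U_1$ and $Q$ by their limits. This gives

$$\Big\langle D_{\mathbf s}\Big[\frac{s_1}2(G_1-\chi_0)^2-s_1\dot G_1+(G_1-\chi_0)-\sum_{j\ne1}\frac{s_j}2\frac{G_1-G_j}{s_1-s_j}-c\Big]\Big\rangle\to0.$$

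By (8), this says

$$2s_1\partial_1^2\tilde L-2\partial_1\tilde L+\sum_{j\ne1}s_j\frac{\partial_1\tilde L-\partial_j\tilde L}{s_1-s_j}=c\,\tilde L.\tag{9}$$

The potential $U$ has disappeared.

### D. Identifying the limit

Identity (5) also holds for $A_W$, with $\frac n2U_i$ replaced by $c$. The fourth term above is then $-c+cs_1G_1/n$. So the limiting transform $L_W$ of the Wishart example solves (9) as well.

We show that $\tilde L=L_W$ by induction on $k$, both being 1 at $k=0$. The difference $\delta=\tilde L-L_W$ is bounded, symmetric and continuous on $[0,\infty)^k$, and smooth in the interior. By induction it vanishes on the boundary. Summing (9) over the choice of distinguished variable gives $\mathcal A\delta=kc\,\delta$, where

$$\mathcal A=\sum_i(2s_i\partial_i^2-2\partial_i)+\sum_{i<j}(s_i+s_j)\frac{\partial_i-\partial_j}{s_i-s_j}.$$

On symmetric functions, the quotient extends continuously to $s_i=s_j$ as $\frac12(\partial_i-\partial_j)^2$.

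Suppose $\delta-\epsilon\sum_js_j$ is positive somewhere, for some $\epsilon>0$. Then it has a positive maximum at an interior point. There its gradient vanishes and its Hessian is negative semidefinite, so its image under $\mathcal A$ is at most zero. But that image equals $kc\,\delta+2k\epsilon>0$. Hence $\delta\le0$, and likewise $\delta\ge0$. Since the subsequence was arbitrary,

$$L_n(\mathbf s)\to e^{-\chi_0\sum_js_j/2}L_W(\mathbf s).\tag{10}$$

Because $\zeta^T\zeta\to I$ and the law of $A$ is rotation invariant, (10) proves (c).

For (a), put $x_i=1/(n\lambda_i)$ for $i\le n$ and $x_i=0$ otherwise. Following [16], regard $(\chi,x_1,x_2,\dots)$ as a point of the space

$$\mathcal S=\Big\{x_1\ge x_2\ge\dots\ge0,\ \sum_ix_i\le\chi\Big\}$$

with the product topology. Subsets with bounded $\chi$ are relatively compact, so (6) gives tightness. On $\mathcal S$ the function

$$D(s)=e^{-s\chi/2}\prod_ie^{sx_i/2}(1+sx_i)^{-1/2}$$

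is bounded by 1, and it is continuous because $x_i\le\chi/i$. These functions separate points, since $D^{-2}$ is entire with zeros $-1/x_i$ and derivative $\chi$ at the origin. The means of their products therefore determine a law on $\mathcal S$. By (10), the limit law is the Wishart one with $\chi$ shifted by $\chi_0$. This proves (a) and (d), and (6) completes (b). ∎

## III. Examples

We consider two landscapes of [1] on the sphere $\|\mathbf x\|^2=N$, so that $n=N-1$. A minimum is a stationary point whose Hessian $A$ on the tangent space is positive definite. The *annealed average* of a function $\phi$ of the spectrum is $\mathbb E\sum\phi/\mathbb E\sum1$, with both sums over minima. Part (c) of Theorem 1 refers to a uniformly random tangent frame.

Minima *at energy $E$* are those with $H/N\in I_N$, where the intervals $I_N$ shrink to $E$ and have length $e^{-o(N)}$. By the Kac–Rice formula [17], their annealed average is a mixture of averages (1), one for each energy in $I_N$. Theorem 1 applies along every sequence of such energies, and therefore to the mixture.

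The covariance $f(q)$ is a polynomial with nonnegative coefficients, with $f(0)=0$ and $f''(1)>0$. Written without an argument, $f,f',f''$ are evaluated at 1. We call $f$ *mixed* if it has at least two terms. In that case

$$v_f=f'+f''-f'^2/f>0.$$

### A. Spherical spin glasses

Here $H$ is a centered Gaussian polynomial with covariance $Nf(\mathbf x\cdot\mathbf x'/N)$. Its Hessian is $X+\omega I$, where $\omega=-\mathbf x\cdot\partial H/N$. The matrix $X$ is GOE with off-diagonal variance $f''/N$. The matrix $X$, the tangential gradient, and the pair $(H,\omega)$ are independent. Assumptions (A1)–(A3) are standard for the GOE, with

$$\omega_{\rm m}=2\sqrt{f''},\qquad\chi_0=1/\sqrt{f''}.$$

Without conditioning on the energy, $m=0$ and $v=f'+f''$. At energy $E$, $m=-f'E/f$ and $v=v_f$. Inserting these values in (2) gives the following.

**Corollary 1.** *If $f''>f'$, the conclusions of Theorem 1 hold for the annealed average over all minima, with*

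$$c=\frac1{\sqrt{f''}}\,\frac{f''-f'}{f''+f'}.\tag{11}$$

*If $f$ is mixed, they hold for the annealed average at any energy $E>E_{\rm th}$, with*

$$c=\frac{f'}{fv_f}(E-E_{\rm th}),\qquad E_{\rm th}=-\frac{f'^2+f(f''-f')}{f'\sqrt{f''}}.\tag{12}$$

The energy $E_{\rm th}$ is the usual threshold [2]. It thus acquires a further meaning as the energy above which the susceptibility condenses. Formulas (11) and (12) agree at $E_{\rm maj}=-2f'\sqrt{f''}/(f'+f'')$, where the annealed number of marginal minima is largest.

### B. Sums of squared random functions

Now $H=-\frac12\sum_{k=1}^MV_k(\mathbf x)^2$, with $M/N\to\alpha$. The $V_k$ are independent centered Gaussian functions of covariance $f(\mathbf x\cdot\mathbf x'/N)$.

**Corollary 2.** *Let $f$ be mixed, $\alpha>1$ and $E<0$. Let $\omega_{\rm m}$ be the minimum, and $\chi_0$ the minimizer, of*

$$g\mapsto\frac1g+2|E|f''g+\frac{\alpha f'}{1-f'g}\qquad(0<g<1/f').\tag{13}$$

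*Whenever*

$$c=\frac{\omega_{\rm m}-2|E|f'/f}{2|E|v_f}-\chi_0$$

*is positive, the conclusions of Theorem 1 hold for the annealed average at energy $E$.*

*Proof.* Condition on the vector $\mathbf V(\mathbf x)$, with $\|\mathbf V\|^2=2N|E|$. The Lagrange multiplier $\omega=\sum_kV_k\,\mathbf x\cdot\partial V_k/N$ is then Gaussian, with $m=2|E|f'/f$ and $v=2|E|v_f$.

The tangential derivatives of the $V_k$ form an independent $M\times n$ Gaussian matrix $J$, with entries of variance $f'/N$. Stationarity means $J^T\mathbf V=0$, which after a rotation deletes one row of $J$. The Hessian is $\omega I-J^TJ+X_0$, where $X_0$ is an independent GOE matrix with off-diagonal variance $\sigma^2/N$ and $\sigma^2=2|E|f''$. It remains to check the assumptions for $X=X_0-J^TJ$.

Since $\alpha>1$, the Wishart density of $J^TJ$ is log-concave for large $N$. So is its convolution with a Gaussian [20], and $U$ is therefore convex. A Gaussian convolution is also the Gaussian density times a log-convex function. This bounds the Hessian of $U$ above by $N/(n\sigma^2)$ and proves (A1).

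The limiting spectrum is the free convolution of a semicircle law and a Marchenko–Pastur law. Its inverse Stieltjes transform is (13), and its edge is the minimum of that function [19]. At the edge the Stieltjes transform has the finite value $\chi_0$ and infinite slope, which is (A3).

The tail bound in (A2) follows from Gaussian concentration of $\|J\|$ and $\|X_0\|$. On the event $\|J\|\le y$, linear statistics concentrate at speed $n^2$ [18]. As $y$ is arbitrary, their deviations are superexponentially rare.

To exclude outliers, let $z>\|J^TJ\|$ and let $\boldsymbol\xi$ be a standard normal vector. Given $J$, the Sudakov–Fernique inequality yields

$$\mathbb E\lambda_{\max}(-X)\le\mathbb E\max_{\|\mathbf e\|=1}\Big[\|J\mathbf e\|^2+\frac{2\sigma}{\sqrt N}\boldsymbol\xi\cdot\mathbf e\Big]\le z+\frac{\sigma^2}N\operatorname{Tr}(z-J^TJ)^{-1}.$$

The value $z=\omega_{\rm m}-\sigma^2\chi_0$ lies above the Marchenko–Pastur edge, and for it the right side tends to $\omega_{\rm m}$. Concentration of $\lambda_{\max}$ completes (A2). ∎

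One case plotted in [1] has $\alpha=\frac32$, $f(q)=q^2+q^3$ and $E\simeq-6.47$. There $\chi_0\simeq0.072$ and $c\simeq0.038$, so about a third of the mean susceptibility is condensed.

## IV. The minima of a single sample

An annealed average can be dominated by rare landscapes. We now rule this out.

**Theorem 2.** *Consider a spherical spin glass whose polynomial $f$ has no terms of degree below three. Draw one sample $H$, and then choose one of its minima uniformly.*

*(a) The conditional law of $(\chi,n\lambda_1,n\lambda_2,\dots)$ given $H$ converges in probability to the law in Theorem 1(a), with $c$ given by (11). The conditional mean of $\chi$ converges in probability to $\chi_0+c$.*

*(b) If $f$ is mixed, the same holds for the minima at energy $E$, with $c$ given by (12), for every $E$ in some neighborhood of $E_{\rm maj}$.*

### A. Reduction to a second moment

Fix $\mathbf s$, allowing the empty case $D_{\mathbf s}=1$, and let $F=D_{\mathbf s}\det A\,\mathbf 1_{A>0}$. In case (a), set $I_N=\mathbb R$ and ignore the energies in what follows. The Kac–Rice formula reads

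$$\mathbb E\sum D_{\mathbf s}=\mathcal VZ_F,\qquad Z_F=\mathbb E[F\,\mathbf 1_{H/N\in I_N}].$$

Here $\mathcal V=e^{N(1-\log f')/2+o(N)}$ is the area of the sphere times the density of the gradient at zero. Define

$$\kappa=\frac{f''}{f'},\qquad\Sigma_*(K)=\frac12\log K-\frac{K-1}{K+1}.$$

The function $\Sigma_*$ is strictly increasing and vanishes at 1. For the semicircle, $\Omega(\omega_{\rm m})=\frac12+\frac12\log f''$. Lemma 1 then gives $\mathcal VZ_F=e^{N\Sigma_*(\kappa)+o(N)}$ in case (a). In case (b) the rate is smaller by a constant times $(E-E_{\rm maj})^2$.

We will prove that

$$\frac{\sum D_{\mathbf s}}{\mathcal VZ_F}\to1\quad\text{in probability.}\tag{14}$$

This implies the theorem. Indeed, the average of $D_{\mathbf s}$ over the minima of a sample then tends to the limit (10). Along subsequences this holds almost surely for all rational $\mathbf s$. The bound $D(s)\le(1+s\chi)^{-1/2}$ gives tightness on $\mathcal S$, and Section II D identifies the limit. By Theorem 1(b), $\chi$ is uniformly integrable under the annealed law. Its sample mean therefore converges too, by truncation and (14).

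Call a minimum *good* if $N^{-2}\le\lambda_1$, $\lambda_n\le C_1$, and $|\frac1n\operatorname{Tr}A-\omega_{\rm m}|\le\delta_N/2$. Let $\delta_N\to0$ so slowly that $N\delta_N\to\infty$ and minima are good with annealed probability tending to one. This is possible by Lemma 1 and Theorem 1.

Let $\mathcal G$ be the event that all the standard normal couplings of $H$ are at most $N$ in modulus. Its complement has probability at most $N^Ce^{-N^2/2}$, and by Bézout's theorem there are at most $C^N$ minima. So

$$\mathcal M=\mathbf 1_{\mathcal G}\sum_{\rm good}D_{\mathbf s}$$

has mean $(1+o(1))\mathcal VZ_F$. To prove (14) it suffices to show that

$$\mathbb E\mathcal M^2\le(1+o(1))(\mathcal VZ_F)^2.\tag{15}$$

On $\mathcal G$ the first three derivatives of $H$ are bounded by a power of $N$. Since $\lambda_1\ge N^{-2}$, distinct good minima then have overlap $r=\mathbf x_1\cdot\mathbf x_2/N\le1-N^{-C}$.

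### B. Separating one direction

Given a unit tangent vector, write

$$A=\begin{pmatrix}a&\mathbf b^T\\\mathbf b&A'\end{pmatrix},\qquad A'=tI+Y,\qquad\operatorname{Tr}Y=0.$$

Set $h_t(Y)=\det A'\,\mathbf 1_{A'>0}$ and $z(t)=\mathbb E_Yh_t$. At a good minimum, $a\le C_1$ and $t\in J_N=[\omega_{\rm m}-\delta_N,\omega_{\rm m}+\delta_N]$.

Let $S=a-\mathbf b^TA'^{-1}\mathbf b$ and $d_j=s_j/n+\mathbf b^T[A'^{-1}-(A'+s_j/n)^{-1}]\mathbf b$. The function $F$ vanishes unless $A'>0$ and $S>0$. In that case Schur's formula gives

$$F=h_t(Y)\,D'\,S\prod_j\Big(\frac S{S+d_j}\Big)^{1/2},$$

where $D'\in[0,1]$ depends only on $A'$.

Let $\hat F$ be $F$ with $a$ replaced by $\min(a,C_1)$. Then $\hat F\le F$ and $\hat F\le C_1h_t$, and $\hat F=F$ at good minima. The derivatives of $\hat F$ in $a$ and in $\log\|\mathbf b\|$ are at most $Ch_t$, because $\mathbf b^TA'^{-1}\mathbf b\le C_1$ on its support. By rotation invariance, $\mathbb E_Y\hat F$ depends on $\mathbf b$ only through its length. Let $w(t)$ be its value at $a=\omega_{\rm m}$ and $\|\mathbf b\|^2=f''$. Then

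$$\mathbb E_Y\hat F\le C_1z(t),\qquad|\mathbb E_Y\hat F-w(t)|\le Cz(t)\Big(|a-\omega_{\rm m}|+\Big|\log\frac{\|\mathbf b\|^2}{f''}\Big|\Big).\tag{16}$$

Define $Z=\mathbb E[h_t(Y)\mathbf 1_{H/N\in I_N}]$, and let $\nu$ be the measure $\mathbb P(t\in dt,\,H/N\in I_N)$ restricted to $J_N$. Clearly $\int z\,d\nu\le Z$.

**Lemma 3.** *The ratio $Z_F/Z$ is bounded away from zero and infinity, and $\int w\,d\nu=(1+o(1))Z_F$. Moreover, for $|\gamma|\le\frac12$,*

$$\int\|h_t\|_2\,d\nu\le e^{o(N)}Z,\qquad\int z\Big(\frac t{\sqrt{1-\gamma^2}}\Big)d\nu\le e^{CN\gamma^2}Z.\tag{17}$$

*Proof.* The mean of $\hat F\,\mathbf 1_{t\in J_N}\mathbf 1_{H/N\in I_N}$ lies between the good part of $Z_F$ and $Z_F$ itself, so it is $(1+o(1))Z_F$. By (16) it is at most $C_1Z$ and equals $\int w\,d\nu+o(Z)$.

For the lower bound on $Z_F/Z$ we may take $D_{\mathbf s}=1$, because the limit (10) is positive. Then $Z_F/Z$ is the mean of $\max(S,0)$ under the measure (1) for $A'$. By Theorem 1(c) applied to $A'$, the variable $S$ converges in law to $\sqrt{f''}-2cf''/W_1$. This is positive with positive probability.

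By Appendix A, $\|h_t\|_2\le e^{N\Omega(\omega_{\rm m})+o(N)}$ on $J_N$. The mass of $\nu$ is at most $\mathbb P(H/N\in I_N)\,e^{-N(\omega_{\rm m}-m)^2/2v+o(N)}$. Lemma 1 for $A'$ now gives the first bound in (17). The second follows by rescaling $t$, which changes its Gaussian density on $J_N$ by a factor of at most $e^{CN\gamma^2}$. ∎

### C. Nearly orthogonal pairs

Take two points with overlap $r$, and decompose each Hessian along the tangent direction pointing to the other point. Let $T_i$ be the gradient component in that direction divided by $\sqrt N$, and let $E_i=H(\mathbf x_i)/N$. Put

$$u=\frac{f'(r)}{f'},\qquad\tau=(1-r^2)u'-ru,\qquad\gamma=\frac{f''(r)}{f''},$$

where $u'=du/dr$. Our assumption on $f$ gives $|u|\le r^2$ and $|\gamma|\le|r|$. Differentiating the covariance of $H$ gives the following structure.

* The blocks $A_i'-\omega_iI$ are GOE matrices with correlation $\gamma$. They are independent of the energies, the gradients, the $\omega_i$, the $a_i$ and the $\mathbf b_i$.
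* The $N-2$ pairs of transverse gradient components have correlation $u$. They and the $\mathbf b_i$ are independent of the scalar variables, and their correlation with the $\mathbf b_i$ is $O(r)$.
* In units of $f'/N$, we have $\operatorname{Var}T_i=1$, $\operatorname{Var}\omega_i=1+\kappa$, and
$$\operatorname{Cov}(T_1,T_2)=\tau,\quad\operatorname{Cov}(\omega_1,\omega_2)=r(u+ru'),\quad\operatorname{Cov}(\omega_1,T_2)=-\sqrt{1-r^2}\,(u+ru').$$
* In the same units, $E_1$ has covariance $O(r^3)$ with $(E_2,\omega_2)$ and $O(r^2)$ with $T_2$. The variable $a_1-\omega_1$ has covariance $O(r)$ with $(E_2,\omega_2)$ and none with $(E_1,\omega_1,T_1)$.

Let $\mathbb E_r$ denote the mean given that both gradients vanish. By the two-point Kac–Rice formula, pairs with overlap in a compact subset of $(-1,1)$ contribute to $\mathbb E\mathcal M^2$ at most the integral of $\mathcal V^2\pi_N(r)\Phi(r)$ over that subset. Here $\pi_N(r)\le C\sqrt N(1-r^2)^{(N-3)/2}$ is the overlap density of two uniform points, and

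$$\Phi(r)=\frac{\mathbb E_r\big[\hat F_1\hat F_2\,\mathbf 1_{t_1,t_2\in J_N}\mathbf 1_{E_1,E_2\in I_N}\big]}{(1-u^2)^{(N-2)/2}\,(1-\tau^2)^{1/2}}.\tag{18}$$

Consider small $r$. The conditional covariance of $\sqrt N(t_1,E_1,t_2,E_2)$ differs from that of two independent points by $O(|r|^3+|r|/N)$. On bounded sets, the conditional density of $(t_1,E_1,t_2,E_2)$ divided by the denominator of (18) is therefore at most $e^{C(N|r|^3+|r|)}$ times the product of the one-point densities.

The remaining difficulty is the correlation of $Y_1$ and $Y_2$. Positivity of $t_iI+Y_i$ may be a rare event, and we need its effect to relative accuracy $o(1)$. Appendix B proves the following inequality.

**Lemma 4.** *Let $Y_1,Y_2$ be standard Gaussian vectors with correlation $\gamma$, and let $F_1,F_2\ge0$ have polynomial growth. Put $\beta=\gamma^2/(1-\gamma^2)$. If $0<2\beta\le\eta\le1$ and $\epsilon=2\beta/\eta$, then*

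$$\mathbb E[F_1(Y_1)F_2(Y_2)]\le(\mathbb EF_1)^{1-\epsilon}\,\|F_1\|_2^\epsilon\,(\mathbb EF_2)^{1-\eta}\,\Big(\sup_y\mathbb E[F_2(Y_2)\mid Y_1=y]\Big)^\eta.$$

For minima the supremum is easy to bound. The function $h_t$ is log-concave, and hence so is $y\mapsto\mathbb E[h_t(Y_2)\mid Y_1=y]$ [20]. This function is also invariant under conjugation. A traceless matrix averages to zero over its conjugates, so the maximum is at $y=0$. By scaling, it is at most $z(t/\sqrt{1-\gamma^2})$. Conditioning on everything except $Y_1$ and $Y_2$, we get

$$\mathbb E_Y[\hat F_1\hat F_2]\le(\mathbb E_Y\hat F_1)^{1-\epsilon}\,\big(C_1\|h_{t_1}\|_2\big)^\epsilon\,(\mathbb E_Y\hat F_2)^{1-\eta}\,\Big[C_1z\Big(\frac{t_2}{\sqrt{1-\gamma^2}}\Big)\Big]^\eta.\tag{19}$$

Insert $\mathbb E_Y\hat F_i\le C_1z(t_i)$ and integrate over $t_1,t_2$. Hölder's inequality and (17) give

$$\Phi(r)\le C_1^2Z^2\exp\big[C(N|r|^3+|r|+\eta Nr^2)+o(N)\,r^2/\eta\big].\tag{20}$$

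Choose $\eta$ small and then $r_0$ small. For large $N$ we obtain

$$\Phi(r)\le CZ^2e^{Nr^2/4}\qquad\text{for }|r|\le r_0.\tag{21}$$

The number $r_0$ depends only on $f$ and on a bound for $|E|$.

Now let $|r|\le R/\sqrt N$ with $R$ fixed, and fix any $\delta,\eta\in(0,1)$. Given $t_i\in J_N$ and $E_i\in I_N$, the covariances listed above show that $a_i\to\omega_{\rm m}$ and $\|\mathbf b_i\|^2\to f''$ in probability, uniformly. By (16), $\mathbb E_Y\hat F_i\le w(t_i)+\delta z(t_i)$ outside an event of conditional probability $o(1)$. That event contributes $o(Z^2)$, by the estimate leading to (20). Integrating (19) again and using Lemma 3,

$$\Phi(r)\le(1+o(1))\,(Z_F+2\delta Z)^{2-\eta}(C_1Z)^\eta e^{C\eta R^2}+o(Z^2).$$

Here we used $\epsilon=O(1/N)$. Since $\delta$ and $\eta$ are arbitrary, $\Phi(r)\le(1+o(1))Z_F^2$ uniformly for $|r|\le R/\sqrt N$.

The bound (21) controls the range $R/\sqrt N<|r|\le r_0$ as $R\to\infty$. Therefore

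$$\int_{-r_0}^{r_0}\pi_N\Phi\,dr\le(1+o(1))Z_F^2,\qquad\int_{-r_0}^{r_0}|r|\,\pi_N\Phi\,dr=o(Z_F^2).\tag{22}$$

### D. The remaining pairs

For $r_0\le r\le1-N^{-C}$ we drop the condition on the energies. Given $T_1=T_2=0$, the sum $t_1+t_2$ is a centered Gaussian with variance $2f'(1+\kappa+\Delta)/N+O(N^{-2})$, where

$$\Delta=\frac{(u+ru')(r-u)}{1-ru+(1-r^2)u'}\ge0.$$

So $t_1,t_2\in J_N$ has probability at most $\exp[-4\kappa N/(1+\kappa+\Delta)+o(N)]$. On this event the Cauchy–Schwarz inequality gives $\mathbb E_Y[\hat F_1\hat F_2]\le e^{2N\Omega(\omega_{\rm m})+o(N)}$. Appendix C shows that $1-\tau^2\ge(1-r)\,ru$, so the singular factors in (18) are polynomial in $N$.

These pairs therefore contribute at most $\exp\{N[2\Sigma_*(\kappa)+\sup_{r\ge r_0}\Psi(r)]+o(N)\}$, where

$$\Psi(r)=-\frac12\log K+\frac{4\kappa\Delta}{(1+\kappa)(1+\kappa+\Delta)},\qquad K=\frac{1-u^2}{1-r^2}\ge1+r^2.$$

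**Lemma 5.** *For $0<r<1$, $\Psi(r)\le-\Sigma_*(K)$.*

The proof is in Appendix C. It follows that $\sup_{r\ge r_0}\Psi\le-\Sigma_*(1+r_0^2)<0$. In case (a), these pairs thus contribute $o((\mathcal VZ_F)^2)$. The same holds in case (b) when $E$ is close enough to $E_{\rm maj}$, because $r_0$ can be chosen uniformly there. The diagonal terms contribute at most $\mathcal VZ_F$. This is also negligible, since $\mathcal VZ_F\to\infty$.

Negative overlaps need no further calculation. Let $D_1,D_2$ be the values of $D_{\mathbf s}$ on an ordered pair of good minima. Expanding $\|\sum_{\rm good}D_{\mathbf s}\,\mathbf x\|^2\ge0$ gives

$$r_0\sum_{r<-r_0}D_1D_2\le\sum_{0\le r\le r_0}r\,D_1D_2+\sum_{r>r_0}D_1D_2.$$

On $\mathcal G$ the right side has mean $o((\mathcal VZ_F)^2)$, by (22) and the preceding paragraph. Adding the three ranges of overlap proves (15), and with it Theorem 2. ∎

## V. Conclusions

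In the landscapes studied here, the pseudogap describes the Hessian at marginal minima on every fixed scale, but it does not determine the inverse of the Hessian. When the complexity would grow if the stability could be lowered past its marginal value, the constraint of positivity produces a hard edge at the scale $1/N$. The slope of the complexity fixes the statistics of that edge and the part of the susceptibility it carries. The marginal complexities of [1] are unaffected, since they are computed at exponential order.

Several cases are not covered. The proof uses rotation invariance of the Hessian, which fails in the multispherical model of [1]. For sums of squares it requires $\alpha>1$ and gives only annealed statements. Theorem 2 excludes linear and quadratic terms, and at fixed energy it is proved only near $E_{\rm maj}$. Where replica symmetry is broken [23], we expect the slope of the quenched complexity to replace $c$, but we have not shown this.

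Our results also weight all minima equally, whereas dynamics weights them by their basins. The law in Theorem 1(d) has no adjustable parameter once the energy is known. Comparing it with the minima found by gradient descent would test whether those are typical of their energy.

## Appendix A: The leading exponential order

We prove Lemma 1 by a standard argument; see [22] for general results of this kind. For deterministic $\omega$, let

$$\mathcal D_k(\omega)=\mathbb E\big[\det(X+\omega I)^k\,\mathbf 1_{X+\omega I>0}\big].$$

This function increases with $\omega$. The tail bound in (A2) gives $\mathcal D_k(\omega)\le[C_k(1+|\omega|)]^{kn}$. By the Cauchy–Schwarz inequality, superexponentially rare events may therefore be discarded.

For $\omega<\omega_{\rm m}$, positivity is such an event, because (A3) implies that $\rho$ charges every neighborhood of zero. So $\frac1n\log\mathcal D_k\to-\infty$.

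For $\omega\ge\omega_{\rm m}$, bound the logarithm by the Lipschitz function $\log\max(\cdot,\epsilon)$, apply (A2), and let $\epsilon\to0$. This gives $\limsup\frac1n\log\mathcal D_k\le k\,\Omega(\omega)$. For $\omega>\omega_{\rm m}$ and small $\epsilon$, the truncation is inactive with probability tending to one, which gives the matching lower bound. These estimates also apply to the traceless GOE, which satisfies (A2).

Monotonicity of $\mathcal D_1$ and continuity of $\Omega$ justify Laplace's method for the integral over $\omega$. The function $\Sigma$ is concave with $\Sigma'(\omega_{\rm m})<0$, so its unique maximum is at $\omega_{\rm m}$. This gives the asymptotics of the denominator of (1), and shows that $\omega\to\omega_{\rm m}$ in probability.

The density of (1) relative to the original law has $L^2$ norm at most $e^{Cn}$. The convergence of the spectrum of $X$ therefore survives the reweighting. For the same reason, $\langle\mathbf 1_{\|X\|+|\omega|>y}\rangle\le e^{Cn-ny/C}$ for large $y$. The remaining claims follow. ∎

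## Appendix B: Decoupling two Hessians

We prove Lemma 4 by a variant of Herbst's argument [21]. Normalize $\mathbb EF_2=1$, and let $\psi(y)=\mathbb E[F_2(Y_2)\mid Y_1=y]$. Write $\sup\psi=e^{M}$, which we may assume is finite.

The function $\psi$ is $e^{-\beta\|y\|^2/2}$ times a Laplace transform, so the Hessian of $\log\psi$ is at least $-\beta I$. Evaluating $\log\psi\le M$ at the point $y+\beta^{-1}\nabla\log\psi(y)$ gives

$$\|\nabla\log\psi\|^2\le2\beta\,(M-\log\psi).$$

For $q\ge1$ we have $\psi^q\log\psi\ge\psi-1$, so $\mathbb E[\psi^q\log\psi]\ge0$. The Gaussian logarithmic Sobolev inequality, $\operatorname{Ent}(\phi^2)\le2\,\mathbb E\|\nabla\phi\|^2$, then yields

$$\frac d{dq}\log\|\psi\|_q=\frac{\operatorname{Ent}(\psi^q)}{q^2\,\mathbb E\psi^q}\le\frac{\mathbb E[\psi^q\|\nabla\log\psi\|^2]}{2\,\mathbb E\psi^q}\le\beta M.$$

Since $\|\psi\|_1=1$, at $q=\eta/\beta\ge2$ we get $\|\psi\|_q\le e^{\eta M}$. Let $q'$ be the conjugate exponent. Hölder's inequality gives $\mathbb E[F_1\psi]\le\|F_1\|_{q'}\|\psi\|_q$ and $\|F_1\|_{q'}\le\|F_1\|_1^{1-2/q}\|F_1\|_2^{2/q}$. As $2/q=\epsilon$, this is the claim. ∎

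## Appendix C: The two-point complexity

Belius and Schmidt showed that the second moment at fixed radial derivative matches the squared first moment at exponential order [9]. Lemma 5 is a quantitative form of that inequality at the marginal point, and we prove it directly.

The polynomial $u(z)=f'(z)/f'$ maps the unit disk into itself, with $u(1)=1$ and $u'(1)=\kappa$. The Schwarz–Pick lemma gives $u'\le K$ on $(0,1)$. Hence $1-\tau\ge ru$ and $1+\tau\ge1-r$, as used in Section IV D.

It also follows that $\operatorname{artanh}r-\operatorname{artanh}u$ increases to its limit $\frac12\log\kappa$ at $r=1$. This is Julia's inequality,

$$\kappa\ge\kappa_0=\frac{(1+r)(1-u)}{(1-r)(1+u)}.$$

Since $r>u$, we have $\kappa_0\ge K$, and $\Delta$ is increasing as a function of $u'$. Replacing $u'$ by $K$ gives

$$\Delta\le\Delta_0=(K-1)\frac{1-ru}{2-ru-u^2}\le K-1.$$

The second term of $\Psi$ increases with $\Delta$, and it decreases with $\kappa$ when $\kappa^2\ge1+\Delta$. Because $\kappa_0\ge1+\Delta_0$, it is at most its value at $(\kappa_0,\Delta_0)$. Direct substitution shows that this value is

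$$\frac{r^2-u^2}{2-r^2-u^2+P},\qquad P=\frac{(r-u)^2(3+2r+2u+ru)}{2(1+r)(1+u)}\ge0.$$

Dropping $P$ leaves $(K-1)/(K+1)$, which proves Lemma 5. ∎

## References

[1] J. Kent-Dobias, Conditioning the complexity of random landscapes on marginal optima, arXiv:2407.02082.

[2] G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X **10**, 031045 (2020).

[3] T. Aspelmeier, A. J. Bray, and M. A. Moore, Phys. Rev. Lett. **92**, 087203 (2004).

[4] M. Müller, L. Leuzzi, and A. Crisanti, Phys. Rev. B **74**, 134431 (2006).

[5] J. Kent-Dobias, Stationary point complexity via minimal supersymmetry breaking, arXiv:2606.28298.

[6] A. Auffinger, G. Ben Arous, and J. Černý, Commun. Pure Appl. Math. **66**, 165 (2013); A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[7] Y. V. Fyodorov and C. Nadal, Phys. Rev. Lett. **109**, 167203 (2012).

[8] E. Subag, Ann. Probab. **45**, 3385 (2017); E. Subag and O. Zeitouni, J. Math. Phys. **62**, 123301 (2021).

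[9] D. Belius and M. A. Schmidt, Complexity of local maxima of given radial derivative for mixed $p$-spin Hamiltonians, preprint (2022).

[10] D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).

[11] M. Yamada and A. Vilenkin, Hessian eigenvalue distribution in a random Gaussian landscape, arXiv:1712.01282.

[12] B. Rider and P. Waters, Probab. Theory Relat. Fields **175**, 97 (2019).

[13] J. A. Ramírez and B. Rider, Commun. Math. Phys. **288**, 887 (2009).

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[15] A. Edelman, Linear Algebra Appl. **159**, 55 (1991).

[16] G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).

[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[18] A. Guionnet and O. Zeitouni, Electron. Commun. Probab. **5**, 119 (2000).

[19] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

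[20] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[21] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[22] G. Ben Arous, P. Bourgade, and B. McKenna, Probab. Math. Phys. **3**, 731 (2022).

[23] J. Kent-Dobias and J. Kurchan, Phys. Rev. E **107**, 064111 (2023).
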